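# Rollout scheduling and control via tube MPC: a short proof of recursive feasibility and real-state convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rollout control, a predictive controller decides both which inputs to apply and when to send them over a rate-limited network. Wildhagen and Allgöwer combined this method with tube MPC for constrained linear plants with bounded disturbances and a token bucket traffic specification. We give a short, self-contained analysis of their scheme under their assumptions: initial feasibility, an invariant tube, and suitable terminal ingredients and weights. Their schedule constraint says that a certain binary word has no $H$ consecutive zeros, and this property passes to suffixes. Recursive feasibility and robust constraint satisfaction follow, even without their requirement that the maximum horizon be at least $H$. One cost inequality then gives convergence of the real state and of the optimized nominal state. The nominal state stored between two optimizations also converges if the inequality between the weights is strict or the plant's terminal set is a neighborhood of the origin. An example shows that without either condition this last claim, which the original theorem includes when read literally, can fail.

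## I. Introduction

When several applications share a communication network, each control loop may use only part of its capacity. Rollout control [2], [3] respects such a limit by optimizing the transmission schedule together with the inputs. For the token bucket traffic specification (TS), this was done in [4] by model predictive control (MPC) with a cyclic horizon [5]. The convergence theory for that setting rests on dissipativity and rotated costs [6], [7].

Wildhagen and Allgöwer [1] treated bounded disturbances by means of tube MPC [8], with multi-step invariant sets related to those of self-triggered MPC [9]. They later extended the scheme to output feedback [10]. Their tube is valid only if transmissions are at most $H$ steps apart, which they enforce by a constraint on the predicted schedule. Their main results are recursive feasibility with robust constraint satisfaction [1, Theorem 1] and convergence [1, Theorem 2].

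The proof in [1] handles the schedule constraint twice. An argument by contradiction, which follows the horizon through its cycle, bounds the closed-loop transmission intervals. A separate analysis with four cases and further subcases, one of them omitted, shows that the constraint stays feasible. For the dynamic, state, input and terminal constraints, [1] refers to [4], [5]. Convergence is obtained from an auxiliary optimization problem and the theory of [4], [6].

Our main contribution is a proof that needs no external result and consists of three steps.

1. We write the steps elapsed since the last transmission and the predicted schedule as one binary word. Advancing time replaces this word by a suffix. This observation replaces both schedule arguments of [1] and removes the hypothesis that the maximum horizon is at least $H$.
2. One formula for the response to a held input gives both the tube and the admissibility of the terminal inputs.
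3. Summing one inequality for the original cost gives convergence.

We obtain [1, Theorem 1] in full. In [1, Theorem 2], one assertion needs a correction. The scheme has two nominal states at time $k$: the stored state $\bar x(k)$ and the optimized state $\bar x^*(0|k)$ that replaces it. We prove convergence of the real state and of $\bar x^*(0|k)$ for all weights $R\ge S>0$ allowed in [1]. The statement in [1] names $\bar x(k)$, and for this sequence it is false in general when $S=R$. We prove it when $R>S$ or when the plant's terminal set is a neighborhood of the origin.

Several ingredients are known. Shifting a solution and appending terminal inputs is the standard MPC argument [11], and we use its cyclic form from [4]–[6]. The decrement in our cost inequality is the rotated stage cost of [1], [6]. The weight on the initial state comes from economic tube MPC [12], [13]. A bound on consecutive zeros is a weakly hard constraint [14], as [1, Remark 5] notes for the closed loop. Describing such constraints by forbidden words is classical [15]. What we add is the use of this description for past and predicted transmissions together.

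Sections II–IV describe the system, the tube and the controller. Section V states the guarantees, Section VI gives the counterexample, and Section VII concludes. All proofs are in the Appendix.

We write $\mathbb I_{[a,b]}$ and $\mathbb I_{\ge a}$ for the integers in $[a,b]$ and $[a,\infty)$, and $\|z\|_Q^2:=z^\top Qz$. Matrix inequalities refer to symmetric matrices and definiteness. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. Stacked vectors are written as tuples, and $0^s$ is the word of $s$ zeros. A sequence converges to a set if its distance to that set tends to zero.

## II. Setup

The setting is that of [1]. The plant is
$$x_p(k+1)=Ax_p(k)+Bu_p(k)+w_p(k).$$
Its state and input must lie in closed sets $\mathbb X_p$ and $\mathbb U_p$, and the disturbance takes values in a compact convex set $\mathbb W_p$. All three sets contain the origin.

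At each step, the controller either sends a value $u_c$ to the actuator ($\gamma=1$) or sends nothing ($\gamma=0$). The actuator applies the most recent value it has received and keeps it in a state $u_s$. A transmission costs $c$ tokens from a bucket with level $\beta$, capacity $b$ and refill rate $g$. These parameters are integers with $c\ge g\ge1$ and $b\ge c-g$. We put $M:=\lceil c/g\rceil$.

With $x=(x_p,u_s,\beta)$ and $u=(u_c,\gamma)$, the real system is
$$x(k+1)=f(x(k),u(k))+(w_p(k),0,0),$$
where
$$f(x,u):=\big(Ax_p+Bu_p,\ u_p,\ \min\{\beta+g-\gamma c,\,b\}\big),\qquad u_p:=\gamma u_c+(1-\gamma)u_s. \tag{1}$$
The constraint sets are $\mathbb X:=\mathbb X_p\times\mathbb U_p\times\mathbb I_{[0,b]}$ and $\mathbb U:=\mathbb U_p\times\{0,1\}$. The stage cost is $\ell(x,u):=\|x_p\|_Q^2+\|u_p\|_R^2$ with $Q,R>0$.

## III. $[1,H]$ robust control invariant set

Predictions use the nominal system $\bar x^+=f(\bar x,\bar u)$. Let $A_i:=A^i$ and $B_i:=\sum_{j=0}^{i-1}A^jB$. Suppose that a value $v$ is sent in state $(x_p,u_s,\beta)$ and then held. By induction on (1), the undisturbed state after $i\ge1$ steps is
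$$\big(A_ix_p+B_iv,\ \ v,\ \ \min\{\beta-c+ig,\,b\}\big). \tag{2}$$
Disturbances only add an element of $\bigoplus_{j=0}^{i-1}A_j\mathbb W_p$ to the first component.

The tube is built from a gain $K$ and a set $\Omega_p\ni0$ with
$$(A_i+B_iK)\Omega_p\oplus\bigoplus_{j=0}^{i-1}A_j\mathbb W_p\subseteq\Omega_p\qquad\text{for all } i\in\mathbb I_{[1,H]}. \tag{3}$$
Put $\Omega:=\Omega_p\times K\Omega_p\times\{0\}$. The next statement is the invariance property of [1, Lemma 1], which we derive from (2) in Appendix A.

**Lemma 1.** Let (3) hold, let $x-\bar x\in\Omega$, and put $e:=x_p-\bar x_p$. Send $v$ to the nominal system in state $\bar x$ and $v+Ke$ to the real system in state $x$, and hold both values. After any number $i\in\mathbb I_{[1,H]}$ of steps, the real state minus the nominal state lies in $\Omega$.

## IV. Robust rollout MPC scheme

We now recall the controller of [1]. It uses the tightened sets
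$$\bar{\mathbb X}_p:=\mathbb X_p\ominus\Omega_p,\qquad \bar{\mathbb U}_p:=\mathbb U_p\ominus K\Omega_p,$$
$$\bar{\mathbb X}:=\bar{\mathbb X}_p\times\bar{\mathbb U}_p\times\mathbb I_{[0,b]},\qquad \bar{\mathbb U}:=\bar{\mathbb U}_p\times\{0,1\},$$
and the cyclic horizon $N(k):=\overline N-(k\bmod M)$ with $\overline N\ge M$.

A counter $s$ records the number of steps without transmission since the last one. Let a schedule $\gamma\in\{0,1\}^N$ have its ones at the positions $\tau_1<\dots<\tau_n$ in $\mathbb I_{[0,N-1]}$. It belongs to $\Gamma_N^H(s)$ if $N\le H-s-1$, or if $n\ge1$ and
$$\tau_1\le H-s-1,\qquad \tau_{j+1}-\tau_j\le H\ \ (1\le j<n),\qquad N-\tau_n\le H. \tag{4}$$

*Remark 1.* In [1, Eq. (12)], the last condition is printed as $N-\tau(n)\le H-1$, although the transmissions are numbered from $0$ to $n-1$ there. We use the meaning given to it in [1, Appendix C]: some transmission lies in $\mathbb I_{[N-H,N-1]}$.

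A *plan* at time $k$ consists of states $\bar x(i|k)$, $i\in\mathbb I_{[0,N(k)]}$, and inputs $\bar u(i|k)$, $i\in\mathbb I_{[0,N(k)-1]}$. Given $x(k)$, a stored nominal state $\bar x(k)$ and the counter $s(k)$, problem $\mathcal P_k$ is to minimize
$$\|\bar u_s(0|k)\|_S^2+\sum_{i=0}^{N(k)-1}\ell(\bar x(i|k),\bar u(i|k))+\|\bar x_p(N(k)|k)\|_{P_f}^2$$
over all plans that satisfy
$$\begin{cases}x(k)-\bar x(0|k)\in\Omega&\text{if }\bar\gamma(0|k)=1,\\ \bar x(0|k)=\bar x(k)&\text{if }\bar\gamma(0|k)=0,\end{cases} \tag{5a}$$
$$\bar x(i+1|k)=f(\bar x(i|k),\bar u(i|k)),\quad \bar x(i|k)\in\bar{\mathbb X},\quad \bar u(i|k)\in\bar{\mathbb U}\quad(0\le i<N(k)), \tag{5b}$$
$$\bar\gamma(\cdot|k)\in\Gamma^H_{N(k)}(s(k)), \tag{5c}$$
$$\bar x(N(k)|k)\in\bar{\mathbb X}_f:=\bar{\mathbb X}_{f,p}\times\bar{\mathbb U}_p\times\mathbb I_{[c-g,b]}. \tag{5d}$$
Problem $\mathcal P_0$ has the additional constraint $\bar\gamma(0|0)=1$. Conditions on $S$, $P_f$ and $\bar{\mathbb X}_{f,p}$ follow in Section V.

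A star marks a minimizer. As in [1], the algorithm presupposes that the minimum of a feasible problem is attained. Any minimizer may be chosen.

**Algorithm 1** (from [1]). Start with $s(0)=0$ and any $\bar x(0)$ with $x(0)-\bar x(0)\in\Omega$. For $k=0,1,\dots$:

1. Solve $\mathcal P_k$ and store $\bar x(k+1):=\bar x^*(1|k)$.
2. If $\bar\gamma^*(0|k)=1$, apply $u(k):=\big(\bar u_c^*(0|k)+K(x_p(k)-\bar x_p^*(0|k)),\,1\big)$ and put $s(k+1):=0$.
3. If $\bar\gamma^*(0|k)=0$, apply $u(k):=\bar u^*(0|k)$ and put $s(k+1):=s(k)+1$.

We use the schedule constraint only through the following description, proved in Appendix B.

**Lemma 2.** A schedule $\gamma\in\{0,1\}^N$ lies in $\Gamma_N^H(s)$ if and only if the word $0^s\gamma$ has no $H$ consecutive zeros.

## V. Recursive feasibility and convergence

The following assumptions are those of [1], with the same numbering. For a terminal gain $K_f$, write $F_i:=A_i+B_iK_f$, so that $F_0=I$.

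**Assumption 1.** The set $\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb X}_p$ is closed and contains the origin. Moreover, $K_f\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb U}_p$, $F_i\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb X}_p$ for $i\in\mathbb I_{[1,M-1]}$, and $F_M\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb X}_{f,p}$.

**Assumption 2.** The matrix $P_f>0$ satisfies
$$\sum_{i=0}^{M-1}F_i^\top QF_i+MK_f^\top RK_f+F_M^\top P_fF_M\le P_f.$$

**Assumption 3.** Condition (3) holds with $H\ge M$. The sets $\bar{\mathbb X}_p$ and $\bar{\mathbb U}_p$ are closed and contain the origin.

Both theorems concern Algorithm 1 under an arbitrary disturbance sequence in $\mathbb W_p$. Let $\mathbb A:=\{0\}\times\{0\}\times\mathbb I_{[0,b]}$.

**Theorem 1** (Recursive feasibility and robust constraint satisfaction). Let Assumptions 1 and 3 hold, let $\overline N\ge M$, and let $\mathcal P_0$ be feasible. Then, for every $k\ge0$, problem $\mathcal P_k$ is feasible and
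$$x(k)\in\mathbb X,\qquad u(k)\in\mathbb U,\qquad x(k)-\bar x(k)\in\Omega,\qquad s(k)\le H-1.$$

**Theorem 2** (Convergence). In the situation of Theorem 1, let Assumption 2 hold and let $R\ge S>0$.

(i) The optimized nominal state $\bar x^*(0|k)$ converges to $\mathbb A$, and the real state $x(k)$ converges to $\mathbb A\oplus\Omega=\Omega_p\times K\Omega_p\times\mathbb I_{[0,b]}$.

(ii) If $R>S$, or if the origin is an interior point of $\bar{\mathbb X}_{f,p}$, then the stored nominal state $\bar x(k)$ also converges to $\mathbb A$.

Appendices C and D contain the proofs. The numerical example of [1] has $S=10^{-6}$ and $R=1$, so its weights fall under (ii).

*Remark 2.* The proof also shows that $\bar x(k)\to\mathbb A$ and $x(k)\to\mathbb A\oplus\Omega$ if $R\ge S>0$ is replaced by $R>S\ge0$. For these two conclusions, the initial weight, which [1, Remark 3] regards as essential, may therefore be dropped.

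## VI. A counterexample

At a transmission, the optimizer may discard the stored nominal state. In the following example, it repeatedly starts an input pulse, abandons it halfway, and plans a slightly cheaper pulse for later.

Let $x_p=(\xi,y)\in\mathbb R^2$, $D:=\{0,\pm1,\pm2,\pm4\}$, and
$$A=-\tfrac12I,\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}0&-\tfrac12\end{bmatrix},\quad K_f=0,$$
$$Q=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad P_f=\tfrac43Q,\quad R=S=1,$$
$$\mathbb W_p=\{0\},\quad \Omega_p=\{0\}\times D,\quad \mathbb X_p=\mathbb R\times[-\tfrac92,5],\quad \mathbb U_p=\tfrac12D\oplus\{0,1\},$$
$$\bar{\mathbb X}_{f,p}=\big\{(\xi,y):\ |y|\le\tfrac12,\text{ and }\big(\xi=0\text{ or }y=-4\cdot16^j\xi\text{ for some }j\in\mathbb I_{\ge0}\big)\big\}.$$
Take $g=b=3$, $c=4$, $H=M=2$, $\overline N=6$ and $x(0)=(\xi,y,u_s,\beta)(0)=(1,0,0,3)$.

**Proposition 1.** These data satisfy all hypotheses of [1, Theorem 2]: Assumptions 1–3, $\overline N\ge H\ge M$, $R\ge S>0$ and feasibility of $\mathcal P_0$. For every choice of minimizers, the stored nominal state has $\bar y(4m+2)=\bar u_s(4m+2)=1$ for all $m\ge0$. In particular, $\bar x(k)$ does not converge to $\mathbb A$.

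The verification is in Appendix E. It plays no part in the proofs of Theorems 1 and 2.

## VII. Summary and outlook

The schedule constraint of [1] is a forbidden-word condition, so it survives a time step and the addition of the terminal inputs. Under the assumptions of [1], this gives recursive feasibility and robust constraint satisfaction in one induction. The same candidate plan gives convergence of the real and optimized nominal states. The stored nominal state needs a further condition, such as $R>S$.

The counterexample uses nonconvex sets, which [1] permits. We leave open whether convexity of all sets could replace the conditions in Theorem 2(ii).

## Appendix

### A. Proof of Lemma 1

The two bucket levels agree initially, and $e\in\Omega_p$. By (2), the difference after $i$ steps is $\big((A_i+B_iK)e+d,\ Ke,\ 0\big)$ with $d\in\bigoplus_{j=0}^{i-1}A_j\mathbb W_p$. It lies in $\Omega$ by (3). ∎

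### B. Proof of Lemma 2

If $s+N\le H-1$, both conditions hold. Otherwise, both require that $\gamma$ contain a one. The runs of zeros in $0^s\gamma$ then have lengths $s+\tau_1$, $\tau_{j+1}-\tau_j-1$ and $N-1-\tau_n$. Condition (4) says exactly that each of these is at most $H-1$. ∎

### C. Proof of Theorem 1

Suppose that $\mathcal P_0,\dots,\mathcal P_k$ are feasible. Form a candidate for $\mathcal P_{k+1}$ by deleting the first stage of the optimal plan at time $k$. If $M$ divides $k+1$, also append the $M$ inputs
$$(K_fz,1),\ (0,0),\ \dots,\ (0,0),\qquad z:=\bar x_p^*(N(k)|k),$$
and the states they generate. The candidate has length $N(k+1)$ and starts at $\bar x(k+1)$.

*Constraint (5c).* Let $\gamma$ be the optimal schedule at time $k$, and let $\gamma'$ be $\gamma$ without its first letter. By the update rule for the counter,
$$0^{s(k+1)}\gamma'\quad\text{is a suffix of}\quad 0^{s(k)}\gamma .$$
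By Lemma 2, this suffix has no $H$ consecutive zeros. Appending a one and $M-1$ zeros creates no such run, because $M\le H$. Hence the candidate satisfies (5c), and $s(k+1)\le H-1$.

*Constraint (5a).* There was a transmission at time $0$, and the latest one up to time $k$ was at $t=k-s(k+1)$. By (5a), $x(t)-\bar x^*(0|t)\in\Omega$, and the nominal state was not reset at times $t+1,\dots,k$. Lemma 1 with $i=s(k+1)+1\le H$ gives
$$x(k+1)-\bar x(k+1)\in\Omega. \tag{6}$$
So the candidate's initial state meets both alternatives in (5a).

*Constraints (5b) and (5d).* Only appended stages need checking. They start from a state $(z,u_s,\beta)\in\bar{\mathbb X}_f\subseteq\bar{\mathbb X}$. By (2), the following states are
$$\big(F_iz,\ K_fz,\ \min\{\beta-c+ig,\,b\}\big),\qquad i\in\mathbb I_{[1,M]}. \tag{7}$$
Since $\beta\ge c-g$, all bucket levels are nonnegative. Since $Mg\ge c$ and $b\ge\beta$, the last level is at least $\beta\ge c-g$. Assumption 1 and $0\in\bar{\mathbb U}_p$ give the required inclusions for the other components and for the inputs.

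Thus $\mathcal P_{k+1}$ is feasible, and by induction so is every $\mathcal P_k$. By (5a) and (6),
$$x(k)-\bar x^*(0|k)\in\Omega\qquad\text{for all }k\ge0. \tag{8}$$
Therefore $x(k)\in\bar{\mathbb X}\oplus\Omega\subseteq\mathbb X$. Using $0\in\Omega_p$ for the steps without transmission, we also get $u_c(k)\in\bar{\mathbb U}_p\oplus K\Omega_p\subseteq\mathbb U_p$. ∎

### D. Proof of Theorem 2

Let $V_k\ge0$ be the optimal value of $\mathcal P_k$. Put $z_k:=\bar x_p^*(0|k)$ and $h_k:=\bar u_s^*(0|k)$, and let $v_k$ be the first plant input of the optimal plan. Then
$$\bar x_p(k+1)=Az_k+Bv_k,\qquad \bar u_s(k+1)=v_k. \tag{9}$$

Consider the candidate of Appendix C. Deleting the first stage removes the cost $\|z_k\|_Q^2+\|v_k\|_R^2$ and changes the initial penalty from $\|h_k\|_S^2$ to $\|v_k\|_S^2$. By (7) and Assumption 2, appending stages does not increase the cost. Hence
$$V_{k+1}\le V_k-\|z_k\|_Q^2-\|h_k\|_S^2-\|v_k\|_{R-S}^2. \tag{10}$$
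The three subtracted terms are nonnegative, and their sum over all $k$ is at most $V_0$. So each tends to zero.

(i) Since $Q,S>0$, we obtain $z_k\to0$ and $h_k\to0$, that is, $\bar x^*(0|k)\to\mathbb A$. By (8), $x(k)\to\mathbb A\oplus\Omega$.

(ii) By (9), it suffices to show $v_k\to0$. If $R>S$, this follows from (10). That argument needs only $S\ge0$, and together with (6) it proves Remark 2.

Now let the origin be interior to $\bar{\mathbb X}_{f,p}$. At times without transmission, $v_k=h_k$, and $h_k\to0$. At a transmission time, keep the initial state and schedule of the optimal plan and replace all transmitted values by zero. The plant states become $A^iz_k$ with $i\le\overline N$. For large $k$, they all lie in $\bar{\mathbb X}_{f,p}$, so the new plan is feasible. It has the same initial penalty, and optimality gives
$$\|v_k\|_R^2\le\sum_{i=0}^{N(k)-1}\|A^iz_k\|_Q^2+\|A^{N(k)}z_k\|_{P_f}^2 .$$
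The right-hand side tends to zero. ∎

### E. Proof of Proposition 1

*Hypotheses.* On $\Omega_p$, the matrices $A_1+B_1K$ and $A_2+B_2K$ act as $-I$ and $0$, so (3) holds. We have $\bar{\mathbb X}_p=\mathbb R\times[-\frac12,1]$ and $K\Omega_p=\frac12D$. Since $0,\pm2\in K\Omega_p$ and $\mathbb U_p\subseteq[-2,3]$, the set $\bar{\mathbb U}_p$ lies in $\mathbb U_p\cap[0,1]=\{0,\frac12,1\}$. As $\frac12+2\notin\mathbb U_p$, it equals $\{0,1\}$.

The terminal set is closed, because its line segments accumulate only on $\xi=0$, and it is invariant under $A$. Assumption 2 holds with equality. Problem $\mathcal P_0$ is feasible with $\bar x(0|0)=x(0)$, schedule $110101$ and plant inputs $0,1,1,0,0,0$. Thus Theorem 1 applies. All feasible sets are finite, so minimizers exist.

*Feasible plans.* In every feasible plan, the first plant coordinate at absolute time $t$ is $(-\frac12)^t$. Suppose that $y(k)$ is an integer, and put $T:=k+N(k)$. By (5a) and Theorem 1, the value $d_k:=\bar y(0|k)$ is an integer in $[-\frac12,1]$, so it is $0$ or $1$. For $k<t\le T$, let $d_t\in\{0,1\}$ be the planned plant input at time $t-1$.

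At the end of the plan, $\bar y/\bar\xi=\sum_{t=k}^Td_t(-2)^t$. The terminal constraint therefore requires, for some $j\ge0$,
$$\sum_{t=k}^Td_t(-2)^t=-4\cdot16^j=(-2)^{4j+2}+(-2)^{4j+3}.$$
Expansions in base $-2$ with digits $0,1$ are unique, by parity at the lowest differing digit. Hence $d_t=1$ exactly for $t\in\{4j+2,4j+3\}$, where $k\le4j+2$ and $4j+3\le T$. Call such a plan a *$j$-pulse*.

*Closed loop.* We show by induction that at time $4m$ we have $y=0$ and $\beta=3$, and that a transmission is compulsory. This holds for $m=0$.

At $k=4m$, we have $T=4m+6$, so the plan is an $m$-pulse. The value $0$ is sent. The next state has $y=u_s=\bar u_s=0$ and $\beta=2$.

At $k=4m+1$, the plan is again an $m$-pulse. It starts from $\bar y=0$ with input $1$, which requires a transmission. The next state has $y=u_s=1$ and $\beta=1$, and
$$\bar y(4m+2)=\bar u_s(4m+2)=1 .$$

At $k=4m+2$, we have $T=4m+8$, so two pulses compete.

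- An $m$-pulse begins with the inputs $1,0$ and must transmit at time $k+1$. With $\beta(k)=1$, it cannot also transmit at time $k$. Its initial penalty and its input cost are therefore both $1$.
- An $(m+1)$-pulse is feasible with $\bar y(0|k)=\bar u_s(0|k)=0$, schedule $101101$ and inputs $0,0,0,1,1,0$. Indeed, $1\in D\cap\frac12D$, the bucket levels are $1,0,3,2,1,3,2$, and the values of $\bar y$ are $0,0,0,0,1,\frac12,-\frac14$. Its initial penalty is $0$ and its input cost is $2$.

It remains to compare the state and terminal costs. Since $P_f=\sum_{i\ge0}(A^i)^\top QA^i$, they add up to $\sum_{t\ge k}(2\bar\xi_t^2+2\bar y_t^2+2\bar\xi_t\bar y_t)$ along the plan continued with zero input. For a $j$-pulse, $\bar y_t$ vanishes before $t=4j+2$ and then takes the values $1,\frac12,-\frac14,\frac18,\dots$. The two sums of squares are thus the same for both pulses, while the mixed terms sum to $16^{-j}/3$.

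Every minimizer is therefore an $(m+1)$-pulse. It resets $\bar y$ to $0$, so the value $0-\frac12\cdot1=-\frac12$ is sent. The next state has $y=-1$ and $\beta=0$.

At $k=4m+3$, the empty bucket forces the actuator to hold $-\frac12$. The next state has $y=0$, $\beta=3$ and $s=1=H-1$, so a transmission is compulsory at time $4m+4$. This closes the induction. ∎
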